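# The Price of Frozen Priorities in Search Based Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned search heuristic can use everything the search has uncovered to decide which vertex to expand. Rescoring the open list at every step is expensive, so SaIL (Choudhury et al., 2017) scores each vertex once, on insertion into a priority queue, and freezes that score. Its authors leave the relaxation of this restriction to future work. We determine what the restriction costs in expansions, in the worst case over arbitrarily correlated priors, when the graph is known and edge validity is hidden.

Suppose some unrestricted policy always finishes within $A$ expansions. On graphs of fixed out-degree $b\ge2$, the best frozen policy needs $b^{\Theta(\sqrt A)}$ expansions in the worst case. On grids of fixed dimension $d\ge2$ it needs $\Theta(A^{(d+1)/2})$, which is $\Theta(A^{3/2})$ on the 8-connected grid. The lower bounds hold for every way of computing scores. In the first of them, the fast policy is the hallucinating oracle that SaIL is trained to imitate. On trees and grids we also give matching bounds when $o(A/\log^2A)$ priorities may be changed. Finally, if only the head of the queue may be rescored, $\Theta(A^2/\log A)$ rescorings are necessary and sufficient to keep expansions polynomial on bounded-degree graphs.

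## I. Introduction

Choudhury et al. [1] treat a search heuristic as a policy that maps the history of the search to an open vertex. Their algorithm SaIL, introduced in [2], trains this policy to imitate an oracle that sees the whole world. Their analysis compares the learner with a *hallucinating oracle*, which ranks actions by their expected oracle value under the current posterior.

The implemented policy is more restricted than the analyzed one. A vertex keeps the score it received on entering the open list, so no later observation can reorder two waiting vertices. This leads to the following question:

> How many extra expansions must a search make if its heuristic may use the entire history, but may score each vertex only once?

### A. Motivation

Rescoring every open vertex during $A$ expansions takes on the order of $A^2$ evaluations [1, Appendix G]. This is why SaIL freezes its scores [1, Section VII]. The recurrent heuristic PHIL [3] does the same, for the same reason.

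Better features, more memory and better training can improve the scores. They cannot remove a limitation of the queue itself. We therefore ask for the best performance of *any* frozen policy, and for the amount of rescoring needed to do better.

### B. Key Idea

To reach a vertex deep in a frozen queue, the search must expand everything ahead of it. Consider a world containing a chain of clues, each at the end of a random corridor of length $h$ and each naming the next corridor. An unrestricted policy pays about $h$ expansions per clue. A frozen policy finds the next corridor at a random place in its queue, so it also advances a constant fraction of all other corridors by one step. After $O(h)$ clues it has explored a constant fraction of them to the end. The unrestricted policy has spent only $A=O(h^2)$ expansions.

The depth $\sqrt A$ is also an upper bound. Give each vertex, as its priority, the earliest time at which the unrestricted policy could request it. A vertex at distance $r$ from the useful region then waits at least $r$ steps. Straying to distance $r$ takes $1+2+\dots+r$ steps, so $r<\sqrt{2A}$.

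### C. Contributions

1. We convert any policy into a frozen one that stays within distance $\sqrt{2A}$ of the vertices the original expands (Theorem 1).
2. We prove matching lower bounds on trees and grids (Theorems 4 and 5). On the trees, the hallucinating oracle finishes within $A$ expansions and every frozen policy needs $b^{\Omega(\sqrt A)}$.
3. We determine the benefit of $R=o(A/\log^2A)$ arbitrary priority changes on trees and grids (Theorems 2, 4 and 5). Allowing $O(\sqrt A)$ changes leaves the worst-case rates as they were.
4. For a queue accessed only at its head, we show that the $A^2$ count of [1] can be improved by a factor $\Theta(\log A)$ and no more, on bounded-degree graphs with polynomially many expansions (Theorems 3 and 4).

**Table I.** Worst-case expansions needed for success probability $1/2$, for fixed $b,d\ge2$. Here $\lambda=\min\{\sqrt A,A/R\}$ and $1\le R=o(A/\log^2A)$. The static and frozen entries for trees also hold for general graphs of out-degree $b$.

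| Priorities | $b$-ary search trees | $d$-dimensional grids |
|---|---|---|
| Static (a function of the vertex) | $b^{\Theta(A)}$ | $\Theta(A^d)$ |
| **Frozen at insertion** | $b^{\Theta(\sqrt A)}$ | $\Theta(A^{(d+1)/2})$ |
| **Frozen, with $R$ changes** | $b^{\Theta(\lambda)}$ | $\Theta(A\lambda^{d-1})$ |
| Unrestricted | at most $A$ | at most $A$ |

The static row is elementary and is included for comparison.

## II. Background

### A. Search Based Planning

We use the framework of [1]. A finite directed graph $G$, a start $v_s$ and a goal $v_g$ are known. A hidden *world* $\phi$ specifies which edges are valid.

Initially only $v_s$ is open. *Expanding* an open vertex closes it and reveals which of its outgoing edges are valid. Successors along valid edges that have not been reached before are *generated* and become open. The search finishes when $v_g$ is generated.

A *policy* selects an open vertex given the history $\psi$, possibly at random. An *instance* consists of $G,v_s,v_g$ and a prior over worlds. It is *$A$-solvable* if some policy finishes within $A$ expansions on every world in the support.

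We call $G$ a *$b$-ary search tree* if its out-degree is at most $b$ and $G-v_g$ is a tree directed away from $v_s$. A *$d$-dimensional grid* has cells $\{0,\dots,S\}^d$, with edges between cells at $\ell_\infty$ distance one. A grid world marks each cell free or blocked, and an edge is valid when both ends are free. The case $d=2$ is the 8-connected lattice used in [1].

### B. Imitation of Clairvoyant Oracles

Let $d_\phi(v)$ be the length of a shortest valid path from $v$ to $v_g$, or $\infty$ if there is none. SaIL regresses on this cost-to-go. We truncate it at a cap $C$.

**Definition 1 (Hallucinating Oracle, after [1]).** The hallucinating oracle with cap $C$ expands an open vertex minimizing $\mathbb E[\min\{d_\phi(v),C\}\mid\psi]$.

This rule is related to QMDP [4]. Policies obtained from privileged experts can fail because they do not act to gather information [1], [4], [5]. The obstruction studied here is different, since it appears even when the hallucinating oracle is fast.

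### C. Dynamic Heuristics and Priority Algorithms

The closest formal treatment is by Christen et al. [6]. They model A* with history-dependent heuristics, with and without re-evaluation of the popped vertex, and give conditions for optimal solutions and for the absence of reopening. Martelli's exponential lower bound [7] comes from repeated expansions, which our model excludes. Eden et al. [8] prove lower bounds for static heuristics with small representations. The theory of priority algorithms [9] distinguishes fixed orderings from orderings chosen afresh at each step. Frozen queues lie between these two.

We know of no earlier bound on the expansions lost by freezing arbitrary history-dependent scores.

## III. Problem Formulation

**Definition 2 (Queue Policy).** A queue policy gives each vertex a key from a totally ordered set when the vertex is generated. It always expands the *head*, the open vertex of least key. Ties are broken by generation time and then by a fixed vertex order. Between expansions it may perform two operations:

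- A *deferral* replaces the key of the head.
- A *re-key* replaces the key of any one open vertex.

Keys and operations may depend arbitrarily on the instance, the full history and random bits. The policy is *frozen* if it uses neither operation. It is *static* if, in addition, each key is a fixed function of the vertex.

The implemented SaIL policy is frozen. Re-evaluating and reinserting a popped vertex, as in [6], is a deferral.

**Problem 1 (Price of a Policy Class).** For a family of graphs and a class of queue policies, find the least $N$ such that, on every $A$-solvable instance, some policy in the class finishes within $N$ expansions with probability at least $1/2$.

Asymptotic constants may depend on $b$ and $d$.

## IV. Simulating a Policy with a Queue

Fix a policy $\pi$, its random seed and a world. Suppose $\pi$ finishes after expanding $v_1=v_s,v_2,\dots,v_A$, and write $V_t=\{v_1,\dots,v_t\}$.

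Each of our simulations maintains a *clock* $\tau$, the least index for which the simulation has not expanded $v_\tau$. It knows the outcomes of $v_1,\dots,v_{\tau-1}$, so it can compute $v_\tau$ by running $\pi$ internally. Until the simulation finishes, $\tau\le A$ and $v_\tau$ is open.

### A. Frozen Priorities

Let $\operatorname{dist}(V,u)$ be the directed distance in $G$ from the set $V$ to $u$. It ignores validity, so it requires no edge evaluations. The following rule adapts earliest-deadline-first scheduling [10].

**Algorithm 1 (Deadline Search).** Give $v_s$ key $1$. Repeat:

1. Expand the head, and stop if $v_g$ is generated.
2. Update the clock $\tau$.
3. Give each newly generated vertex $u$ the key $\kappa(u)=\tau+\operatorname{dist}(V_\tau,u)$.

**Theorem 1.** *Algorithm 1 finishes, and every vertex $u$ it expands satisfies $\operatorname{dist}(V_A,u)<\sqrt{2A}$. It makes at most $2Ab^{\sqrt{2A}}$ expansions if the out-degree is at most $b\ge2$, and $O(A^{(d+1)/2})$ on a $d$-dimensional grid.*

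*Proof.* See Appendix A.

The algorithm does not need to know $A$ or the prior.

### B. A Budget of Re-keys

With re-keys, the simulation can explore a ball around $v_\tau$, set its boundary aside, and retrieve a boundary vertex when $\pi$ requests it. We choose the radii by geometric ball growing [11], or on trees by random shifting [12].

**Theorem 2.** *For every integer $\ell\ge1$, each of the following bounds on expansions is achieved by a randomized queue policy with no deferrals and at most $A/\ell$ expected re-keys:*

1. *$O((A+\ell)\ell^{d-1})$ in expectation, on a $d$-dimensional grid;*
2. *$Ab^\ell$, on a $b$-ary search tree;*
3. *$Ab^{\lceil\ell\ln(A/\varepsilon)\rceil}$ with probability at least $1-\varepsilon$, on any graph of out-degree at most $b$.*

*Here $b\ge2$ and $0<\varepsilon<1$.*

*Proof.* See Appendix B.

### C. A Budget of Deferrals

Cycling through the queue at every step reproduces $\pi$ with $O(A^2)$ deferrals. Enumerating logarithmically short futures, in the manner of the Four Russians method [13], saves a logarithmic factor.

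**Theorem 3.** *On graphs of fixed out-degree $b$, given a budget $A\ge2$, a queue policy can reproduce the first $A$ expansions of any policy exactly, with no re-keys and $O(A^2/\log A)$ deferrals.*

*Proof.* See Appendix C.

## V. Lower Bounds

### A. Hunts

Both lower bounds use one construction. It is a form of pointer chasing [14] in which each pointer is split by additive secret sharing [15] among the preceding $w$ clues. The splitting prevents a search from skipping ahead when it finds clues by accident.

**Definition 3 (Hunt).** A hunt with parameters $(n,h,\mu,M,w)$ is an instance built as follows.

*Tree.* A subtree $\mathcal T$ of $G$, directed away from $v_s$, is valid in every world. Its leaves are a vertex $x_0$ and a set $X$ of $n$ *sites*. The *spine* is the path from $v_s$ to $x_0$. The *approach* $P_x$ of a site $x$ is the set of non-spine vertices on the path from $v_s$ to $x$. Each approach has at most $h$ vertices, and each vertex lies on at most $\mu$ approaches.

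*Clues.* Fix an injective address map $\alpha:X\to\Gamma$, where $\Gamma$ is a finite abelian group. Draw a uniformly random sequence $x_1,\dots,x_M$ of distinct sites, called the *chain*. Give the leaves clues $z(x)\in\Gamma^w$, uniformly at random subject to

$$\alpha(x_j)=\sum_{s=1}^{\min\{w,j\}}z_s(x_{j-s}),\qquad j=1,\dots,M.\tag{1}$$

*World.* The clues determine a *sealed world* with three properties:

- The goal is unreachable.
- Each non-root vertex of $\mathcal T$ is generated exactly when its parent is expanded.
- The outcome of expanding a vertex is a function of that vertex and the clues of the leaves expanded so far, including the present expansion.

Finally, draw $K$ uniformly from $\{0,\dots,M\}$, independently of everything else. The actual world adds an exit to the goal beyond $x_K$. The exit changes no outcome before $x_K$ is expanded.

An unrestricted policy can visit $x_0,x_1,\dots,x_K$ in order, computing each address from (1). A queue policy cannot do this cheaply.

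**Lemma 1.** *Consider a hunt with $1\le M\le n/2$, and let $\beta\le n/4$. The probability that a queue policy finishes after expanding at most $\beta$ sites, with at most $R$ re-keys and $D$ deferrals, is at most*

$$\frac{8h+2R+8D\mu/n+3}{M}+\frac{2\beta}{n}+M\left(\frac{2\beta}{n}\right)^w.$$

*Proof.* See Appendix D.

### B. Application to Search Trees

**Theorem 4.** *For every $b\ge2$ and $\varepsilon>0$ there is $c>0$ such that the following holds for all large $A$ and all integers $\ell$ with $\log_bA\le\ell\le c\sqrt A$. There is an instance on a $b$-ary search tree for which:*

1. *the hallucinating oracle, with any cap $C>4A$ and any tie-breaking, finishes within $A$ expansions on every world;*
2. *every queue policy has probability at most $\varepsilon$ of finishing within $b^\ell$ expansions, $cA/\ell$ re-keys and $cA^2/\ell$ deferrals.*

*Proof.* See Appendix E.

Take $\ell=\lfloor c\sqrt A\rfloor$ and a horizon of $T=b^\ell$ expansions. The hallucinating oracle then costs $O(\log^2T)$, while every frozen policy has expected cost at least $(1-\varepsilon)T$. A guarantee of competitiveness with this oracle therefore cannot carry over to a frozen implementation, even with exact regression. The guarantee in [1, Theorem 2] concerns policies that act on current scores.

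### C. Application to Grids

**Theorem 5.** *For every $d\ge2$ and $\varepsilon>0$ there is $c>0$ such that the following holds for all large $A$ and all integers $\ell$ with $(\log_2A)^2\le\ell\le c\sqrt A$. There is an $A$-solvable instance on a $d$-dimensional grid, with start and goal at opposite corners, on which every queue policy has probability at most $\varepsilon$ of finishing within $cA\ell^{d-1}$ expansions, $cA/\ell$ re-keys and $cA^2/\ell$ deferrals.*

*Proof.* See Appendix F.

### D. Analysis of Results

**Corollary 1.** *Fix $b,d\ge2$.*

1. *The prices in Problem 1 are those in Table I.*
2. *Fix $k\ge1$. On $A$-solvable instances of out-degree $b$, succeeding with probability $1/2$ within $A^k$ expansions and without re-keys takes $\Theta(A^2/\log A)$ deferrals in the worst case.*
3. *On $A$-solvable two-dimensional grids, succeeding with probability $1/2$ without re-keys takes $\Theta(A^{3/2})$ expansions and deferrals in total in the worst case.*

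*Proof.* See Appendix G.

By the last statement, lazy re-evaluation does not improve the worst-case order of the number of queue extractions on the lattice used in [1].

## VI. Discussion and Future Work

### A. Do the hard priors occur in practice?

Our priors have engineered long-range correlations. They limit what can be guaranteed over all priors, and they are consistent with SaIL's success on benchmarks. Their essential feature is that observations repeatedly redirect attention to distant, old parts of the frontier. We have not determined the price of freezing for independent obstacles.

### B. Does Algorithm 1 save computation?

Not necessarily. It runs $\pi$ internally and computes distances in $G$. Theorem 1 describes what frozen scores can express. Whether deadline keys can be learned cheaply is a separate question.

### C. Which bounds remain loose?

We have not matched the constants in the exponents. For re-keys on general bounded-degree graphs, the exponents in Theorems 2 and 4 differ by a factor of order $\log A$. On grids, our fast policy follows the clues directly, and we do not claim that the hallucinating oracle does so.

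## Appendix A: Proof of Theorem 1

The queue contains $v_\tau$ until the search finishes. Since $G$ is finite, the search does finish.

We first show that $\kappa(v_j)\le j$. This is clear for $j=1$. For $j>1$, the vertex $v_j$ is unexpanded when it receives its key, so $\tau\le j$ at that time. Each $v_i$ with $i>1$ has an in-neighbor in $V_{i-1}$. By induction, $\operatorname{dist}(V_\tau,v_j)\le j-\tau$, which proves the claim.

For an expanded vertex $u$, let $e(u)\le A$ be the clock value when $u$ is selected. At that moment $v_{e(u)}$ is open, so

$$\kappa(u)\le\kappa(v_{e(u)})\le e(u).$$

Put $\delta(u)=\operatorname{dist}(V_A,u)$. If $u$ was generated by expanding $p$, its key was assigned at a clock value $\tau\ge e(p)$. Since $V_\tau\subseteq V_A$,

$$e(u)\ge\kappa(u)\ge e(p)+\delta(u).$$

Along the path of generating vertices from $v_s$ to $u$, the function $\delta$ starts at zero and increases by at most one per edge. It therefore takes every value $1,\dots,\delta(u)$. Summing the last inequality along this path gives

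$$A\ge e(u)\ge1+\tfrac12\delta(u)(\delta(u)+1).$$

Hence $\delta(u)<\sqrt{2A}$.

With out-degree at most $b$, a ball of radius $r$ has at most $2b^r$ vertices. This gives the first count.

On a grid, $V_A$ is connected, so a walk of at most $2A$ vertices visits all of it. Let $r=\lceil\sqrt{2A}\rceil$ and mark every $r$-th vertex of the walk, starting with the first. Every expanded cell is within distance $2r$ of a mark. There are thus at most $(2A/r+1)(4r+1)^d=O(A^{(d+1)/2})$ expanded cells. ∎

## Appendix B: Proof of Theorem 2

The search proceeds in *bursts* with lengths $L_1,L_2,\dots\ge1$. The first burst starts at $v_s$ with key $1$. During burst $i$, a vertex generated from a vertex of key $k$ receives key $k+1$ if $k<L_i$. Otherwise it receives key $\infty$ and is *parked*. When no open vertex has a finite key, we re-key $v_\tau$ to $1$ and start the next burst.

Each re-key is applied to a different parked member of $\{v_2,\dots,v_A\}$, so there are at most $A$ bursts. Burst $i$ expands only vertices within distance $L_i-1$ of its first vertex. Their number is at most $b^{L_i}$, or $(2L_i)^d$ on a grid.

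For parts 1 and 3, let the $L_i$ be independent geometric variables with mean $\ell$. Consider the event that $v_j$ is generated from a vertex of key $k$ in burst $i$. It is the intersection of $\{L_i\ge k\}$ with an event determined by $L_1,\dots,L_{i-1}$. Conditional on it, $v_j$ is parked with probability

$$\Pr[L_i=k\mid L_i\ge k]=1/\ell.$$

For fixed $j$ these events are disjoint. So the expected number of re-keys is at most $A/\ell$.

Whether burst $i$ occurs is independent of $L_i$. On a grid, the expected number of expansions is therefore at most

$$(1+A/\ell)\,\mathbb E[(2L_1)^d]=O((A+\ell)\ell^{d-1}).$$

Part 3 follows from $\Pr[\max_{i\le A}L_i>k]\le Ae^{-k/\ell}$.

For part 2, take $L_1$ uniform on $\{1,\dots,\ell\}$ and all later lengths equal to $\ell$. A generated non-root vertex is parked exactly when its depth is congruent to $L_1$ modulo $\ell$. Thus each $v_j$ is parked with probability at most $1/\ell$, and each burst makes at most $b^\ell$ expansions. ∎

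## Appendix C: Proof of Theorem 3

Fix the seed of $\pi$ and divide its steps into blocks of length $\ell=\lceil(\log_2A)/(2b)\rceil$. At the start of block $i$, compute the set $F_i$ of vertices that $\pi$ could select during the block under some sequence of outcomes. Each expansion has at most $2^b$ outcomes, so

$$|F_i|\le\sum_{t=0}^{\ell-1}2^{bt}\le2\sqrt A.$$

Every key assigned during block $i$ has the form $(i,f,t)$, ordered lexicographically. Here $f=0$ for vertices in $F_i$ and $f=1$ otherwise, and $t$ is a counter that increases with each assignment.

Begin the block by deferring the head until every open vertex has a key from block $i$. This takes at most $bA$ deferrals. At each step of the block, only members of $F_i$ precede the requested vertex, and deferring one moves it behind that vertex. So at most $|F_i|$ deferrals bring the requested vertex to the head.

The total is at most $bA\lceil A/\ell\rceil+2A^{3/2}=O(A^2/\log A)$. ∎

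## Appendix D: Proof of Lemma 1

Run the policy in the sealed world. Stop when the queue empties, or just before one of the budgets $\beta,R,D$ would be exceeded. If the actual search finishes within these budgets, then this sealed run expands $x_K$. We bound the probability of the latter event. Note that $K$ is independent of the chain and the sealed run.

Say that index $j\in\{1,\dots,M\}$ is *announced* at the first moment when $x_0,\dots,x_{j-1}$ have all been expanded. One expansion may trigger several announcements, which we process in order.

**Step 1: Removing early information.** We can sample the sealed run by drawing the chain first and drawing each clue when its leaf is expanded. A component is drawn uniformly unless it is the last undrawn term of an equation in (1), in which case its value is forced. This gives the correct law because each component occurs in at most one equation.

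Define a *modified experiment* in which the last term of equation $j$ is forced only if $j$ is announced at that same expansion. Otherwise that term is also uniform. The two experiments can be coupled to agree unless the following event occurs:

$$\mathcal B:\quad\text{some equation }j\text{ has all its terms drawn while }j\text{ remains unannounced.}$$

It suffices to bound $\Pr[\mathcal B]+\Pr[x_K\text{ is expanded}]$ in the modified experiment. We work there from now on.

In this experiment, every clue is computed from fresh randomness, earlier clues and the entries $x_j$ with announced indices. We may therefore postpone drawing $x_j$ until $j$ is announced. It is then uniform on $X\setminus\{x_1,\dots,x_{j-1}\}$, conditional on the entire past. Entries still unannounced when the run stops are drawn afterwards, in order. Each draw falls in any previously determined set of at most $\beta$ sites with probability at most $\beta/(n-M)\le2\beta/n$.

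Suppose equation $j$ witnesses $\mathcal B$. Then $j>w$, since otherwise its terms involve all of $x_0,\dots,x_{j-1}$. Put $i=j-w$. The sites $x_i,\dots,x_{i+w-1}$ have been expanded, so $i$ must be unannounced, or $j$ would be announced too. Hence these $w$ sites all belong to the set of sites expanded before $x_i$ is drawn. A union bound over $i$ gives

$$\Pr[\mathcal B]\le M(2\beta/n)^w.\tag{2}$$

**Step 2: Half of the announcements are late.** Consider the announcement of $j$, just before $x_j$ is drawn. The whole spine has been expanded. Let $U$ be the set of unexpanded sites, so $|U|\ge3n/4$. Each $x\in U$ has a *tip*, the first unexpanded vertex of $P_x$. The tip is open and already has a key.

Order $U$ by the queue positions of the tips, ordering sites with a common tip arbitrarily. Call the announcement *late* if $x_j$ is among the last $\lceil n/2\rceil$ sites in this order. All of $U$ is available for the draw, because $x_1,\dots,x_{j-1}$ are expanded. So the announcement is late with conditional probability at least $1/2$.

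If $J$ is the number of announcements during the run and $J_{\rm late}$ is the number of late ones, then

$$\mathbb E J\le2\,\mathbb E J_{\rm late}.\tag{3}$$

**Step 3: There are few late announcements.** Whenever a vertex $u$ is expanded or deferred, charge one unit to every site whose approach contains $u$. Expansions produce at most $nh$ charges in total, and deferrals produce at most $D\mu$.

Consider the interval from a late announcement of $j$ to the next announcement. At most one late announcement has no successor, and at most $R$ of these disjoint intervals contain a re-key. Take any other such interval.

At its start, at least $|U|-\lceil n/2\rceil+1\ge n/4$ sites have tips at or ahead of the tip of $x_j$. By its end $x_j$ has been expanded, so that tip has reached the head and been expanded. Without re-keys, it can reach the head only after every vertex initially ahead of it has been expanded or deferred. The interval therefore produces at least $n/4$ charges. It follows that

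$$J_{\rm late}\le4h+4D\mu/n+R+1.\tag{4}$$

**Step 4: Finding the exit.** The probability that $K$ is zero or is announced equals $(1+\mathbb EJ)/(M+1)$. Otherwise $x_K$ is drawn after the run, and it has been expanded with probability at most $2\beta/n$. Combining this with (2), (3) and (4) proves the lemma. ∎

## Appendix E: Proof of Theorem 4

**Construction.** The construction and part 1 hold for large $A$ whenever $\log_bA\le\ell\le A/30$. Put

$$m=\lfloor A/2\rfloor,\qquad M=\lfloor A/(10\ell)\rfloor.$$

The spine consists of $m$ vertices followed by $x_0$. Each of these $m$ vertices has one further child, the root of a complete $b$-ary tree of depth $\ell$, called a *room*. The sites are the leaves of the rooms. Thus $n=mb^\ell$, $h=\ell+1$ and $\mu=b^\ell$. Also $m\ge5M$.

Take $w=1$ and $\Gamma=\mathbb Z_b^{2\ell}$. The first $\ell$ digits of an address identify the leaf within its room. The last $\ell$ digits identify the room, which is possible because $m\le b^\ell$.

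Each leaf $x$ of $\mathcal T$ is, in $G$, the root of a further complete $b$-ary tree of depth $2\ell$. Its bottom vertices have edges to $v_g$. In the sealed world, the only valid edges below $x$ form the path of length $2\ell$ that spells $z(x)$. We call this path the *gallery* of $x$. The exit is the edge from the end of the gallery of $x_K$ to $v_g$. This is a hunt on a $b$-ary search tree.

Let *route $i$* be the path from $v_s$ through $x_i$ to the end of its gallery. The total number of vertices on routes $0,\dots,M$ is at most

$$m+1+M(\ell+1)+2\ell(M+1)\le0.9A+3\ell\le A.$$

**Part 1.** Let $j$ be the largest index such that the history determines $x_0,\dots,x_j$. This index never decreases. We show by induction that the oracle expands only vertices on routes $0,\dots,j$. It then finishes within $A$ expansions.

Assume the claim holds so far. The history is then equivalent to three facts:

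- the values of $x_1,\dots,x_j$;
- a prefix of $z(x_j)$;
- the event $K\notin F$, where $F$ indexes the fully expanded routes.

Under the posterior, $K$ is independent of the chain and takes each value outside $F$ with probability $p=1/(M+1-|F|)$.

Some route $i\le j$ is not fully expanded. If $j<M$, route $j$ is such a route, since otherwise $x_{j+1}$ would be determined. If $j=M$, route $K$ is one. The first unexpanded vertex of route $i$ is open. With probability at least $p$ it is within distance $A$ of the goal, so its score is at most $C-p(C-A)$.

Now let $u$ be an open vertex outside routes $0,\dots,j$. It lies in a room, and none of $x_0,\dots,x_j$ is below it.

If $j<M$, then $x_{j+1}$ is uniform over the unused sites whose addresses have the observed prefix. There are at least two such candidates. We claim that no room contains more than half of them. If the prefix has at least $\ell$ digits, each room contains at most one candidate. If it is shorter, each room has the same number $a\ge1$ of sites with that prefix. A room's share is then at most $a/(ma-M)\le1/2$.

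Each later chain entry lies in the room of $u$ with probability at most $\mu/(n-M)\le1/(m-M)$. So the probability that $u$ has a valid path to the goal is at most

$$p\left(\frac12+\frac{M}{m-M}\right)\le\frac{3p}{4}.$$

The score of $u$ is at least $C-3pC/4$. For $C>4A$ this exceeds $C-p(C-A)$, so the oracle does not select $u$.

**Part 2.** Apply Lemma 1 with $\beta=b^\ell=n/m$, $R=cA/\ell$ and $D=cA^2/\ell$. For large $A$ we have $M\ge A/(20\ell)$ and $m\ge A/3$. The success probability is at most

$$\frac{20\ell}{A}\left(19\ell+\frac{26cA}{\ell}\right)+\frac{2(M+1)}m\le380c^2+520c+O(1/\ell).$$

Since $\ell\ge\log_bA$, this is at most $\varepsilon$ for small $c$ and large $A$. ∎

## Appendix F: Proof of Theorem 5

**The tree.** The construction is valid for large $A$ whenever $(\log_2A)^2\le\ell\le A/(50d)$. Put

$$m=\lfloor A/20\rfloor,\qquad M=\lfloor A/(10d\ell)\rfloor,\qquad S=4m.$$

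Let $n_1=m$ and $n_2=\dots=n_d=\ell$, and let $I_k=\{3,7,\dots,4n_k-1\}$. For each $k\in\{1,\dots,d\}$ and each $(a_1,\dots,a_{k-1})\in I_1\times\dots\times I_{k-1}$, free the *level-$k$ path*

$$(a_1,\dots,a_{k-1},\ t,\ t\bmod2,\ 0,\dots,0),\qquad2\le t\le4n_k-1.$$

For $k=d$ the parity coordinate is omitted. For $k=1$ we also include $t=0,1$, so that path starts at the origin $v_s$. When $d=2$, this is a comb with a zigzag back.

These cells induce a tree $\mathcal T$. Within one path, only consecutive cells are adjacent. Two paths of the same level differ by at least four in some coordinate. Finally, suppose a level-$k$ cell is adjacent to a cell of a higher level. Their first $k-1$ coordinates must agree. Coordinate $k+1$ is at most $1$ in the first cell and at least $2$ in the second, so these values are exactly $1$ and $2$. The second cell therefore begins a level-$(k+1)$ path, and the parameter $t$ of the first cell is odd. Since $a_k$ is odd and $|t-a_k|\le1$, we get $t=a_k$. So each path is attached to its parent path by exactly one edge.

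The leaves are the ends of the level-$d$ paths, at height $H=4\ell-1$ in the last coordinate. Choose $x_0$ with first coordinate $4m-1$, so that the spine contains the level-1 path. We may then take

$$n=m\ell^{d-2}-1,\qquad h=4d\ell,\qquad\mu=\ell^{d-2}.$$

**Clues and exit.** Take $\Gamma=\mathbb Z_2^q$ with $q=\lceil\log_2n\rceil$, and $w=\lfloor\log_2A\rfloor$. A clue is a string of $L=wq\le d\ell$ bits. If the leaf $(a_1,\dots,a_{d-1},H)$ has clue bits $y_1,\dots,y_L$, free the gallery

$$(a_1,\dots,a_{d-2},\ a_{d-1}+y_t,\ H+t),\qquad t=1,\dots,L.$$

Also free every cell of height at least $H+L+2$, and block all remaining cells. Since $H+L+2\le S$, the goal $(S,\dots,S)$ is free.

Each gallery is an induced path, and different galleries are at distance at least three. So the component of $v_s$ is a tree, and an expansion reveals nothing about the gallery of an unexpanded leaf. The layer at height $H+L+1$ separates this component from the goal. This is the sealed world. The exit is the cell of that layer directly above $x_K$, which is free in the actual world. It is adjacent to the last cell of that gallery. Definition 3 is satisfied.

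**Solvability.** Follow the chain, reading each gallery and using (1). The level-1 path costs $4m$ expansions. Each visited leaf costs at most $h+L\le5d\ell$ more. From the exit, at most $S$ expansions reach the goal. The total is at most

$$8m+5d\ell(M+1)\le0.9A+5d\ell\le A.$$

**Lower bound.** To expand a site, the search must expand its entire level-$d$ path. These paths are disjoint and have at least $2\ell$ cells each. So $cA\ell^{d-1}$ expansions include at most $\beta=cA\ell^{d-2}/2$ sites.

For large $A$ we have $n\ge A\ell^{d-2}/40$, $M\le n/2$ and $\mu/n\le2/m$. If $c\le1/160$, then $2\beta/n\le40c\le1/4$. With $R=cA/\ell$ and $D=cA^2/\ell$, Lemma 1 bounds the success probability by

$$O(\ell^2/A+c)+40c+A\,4^{-w}=O(c)+O(1/A).$$

This is at most $\varepsilon$ for small $c$ and large $A$. ∎

## Appendix G: Proof of Corollary 1

We use Theorems 4 and 5 with $\varepsilon=1/4$.

**Frozen policies.** Theorem 1 gives the upper bounds. Taking $\ell=\lfloor c\sqrt A\rfloor$ gives the lower bounds. For $d=2$, both the expansion budget and the deferral budget in Theorem 5 are then $\Omega(A^{3/2})$. This also proves part 3.

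**Re-keys.** For the lower bounds take $\ell=\lfloor c\lambda\rfloor$. Then $R\le cA/\ell$, and $\ell$ is in the permitted range for large $A$. For the upper bounds, use Theorem 1 if $R\le\sqrt A$. Otherwise use Theorem 2 with $\ell=\lceil4A/R\rceil$. By Markov's inequality, the re-keys exceed $R$ with probability at most $1/4$. Likewise, the expansions exceed four times their stated bound with probability at most $1/4$. On trees, the factor $A$ is absorbed because $\lambda\ge\log_bA$.

**Deferrals.** Part 2 follows from Theorem 3 and from Theorem 4 with $\ell=\lceil k\log_bA\rceil$.

**Static policies.** Use the distance from $v_s$ in $G$ as the key. Some valid path to the goal has at most $A$ edges, so until the search finishes some open vertex has key at most $A-1$. This gives at most $b^A$ expansions, or $(2A)^d$ on a grid.

For the lower bounds, use the constructions of Appendices E and F with $\ell=\lfloor A/100\rfloor$ and $\ell=\lfloor A/(100d)\rfloor$ respectively. Both are $A$-solvable and have $M\ge10$. A static policy expands the vertices of $\mathcal T$ in an order that does not depend on the world. It therefore finishes after at most $n/4$ sites with probability at most $1/(M+1)+1/4<1/2$. Expanding more than $n/4$ sites takes $b^{\Omega(A)}$ expansions on the tree, and at least $\ell n/2=\Omega(A^d)$ on the grid. ∎
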